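# A Linear Width Barrier for Training Both Layers of a Shallow Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Razborov proved that gradient descent on a depth 2 ReLU network with $S$ neurons fits $m$ random points in dimension $n$, under conditions that always include $m\ll S$. He asked whether this condition can be relaxed, possibly almost up to $m\sim nS$. We show that for every width $S\ll n$ covered by his theorem, it is optimal up to polylogarithmic factors.

The counterexample is a fixed label vector, in which one label is negative and all the others are equal and positive. Let the second layer be trained at least as fast as the first, as in ordinary gradient descent. If $S\ll m\le S^2$ and $nS\gg m^2$, then with overwhelming probability the training converges to a spurious local minimum, however many parameters the network has.

## 1 Introduction

A depth 2 ReLU network with $S$ neurons in dimension $n$ can represent arbitrary labels on about $nS$ generic points [BELM20]. The convergence theorems of [DZPS19, OS20, Ngu21, Raz22] need much more: at least one neuron per example. All of them work by keeping the trajectory close to its starting point, so one may suspect that the gap comes from the method.

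We show that when both layers are trained, the gap comes from gradient descent itself. Slightly beyond one example per neuron, the algorithm fails on a very simple labelling.

### 1.1 Set-up

We use the model and, where possible, the notation of [Raz22]. The $m$ data points are independent and uniform on the unit sphere in $\mathbb R^n$. The first layer starts from standard Gaussian weights and the second from random signs. The loss is quadratic, and the layers are trained at rates $\eta_w$ and $\eta_z$ respectively. The natural size of a label is $\sqrt S$. Tildes hide polylogarithmic factors (see Section 2.1).

### 1.2 Previous work

Razborov [Raz22] proves convergence to zero loss for almost all labels with $\|y\|\le\tilde O(\sqrt{mS})$. Besides small learning rates, $n,S\ge\tilde\omega(1)$ and $m\le n^{O(1)}$, his theorem requires
$$m\le\tilde o(S)$$
and one of three further conditions. The one relevant here is
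$$m\le\tilde o(nS^{1/4}),\qquad \eta_z/\eta_w\ge\tilde\omega\big(m^2/(nS)\big).\tag{1}$$
He records the informal conjecture that convergence persists in nearly the whole region $m\ll nS$. His concluding section poses the problem of relaxing $m\ll S$.

In high dimension there was good reason to expect that this could be done. Dana, Pillaud-Vivien and Bach [DPB25] show that logarithmic width suffices for gradient flow on both layers once $n$ is of order $m^2$. They assume that every output weight initially dominates the norm of its neuron. By the invariant of [DHL18], this freezes the signs of the output weights. The standard initialization does not freeze them, and our example exploits this.

### 1.3 Our contributions

**Theorem 1 (informal).** *Let $S\ll m\le S^2$ and $nS\gg m^2$. Let the learning rates be small, with $\eta_z\ge\eta_w>0$. With overwhelming probability, gradient descent on the labels $\sqrt S\,(-1,1,\dots,1)$, or on any nearby labels, converges to a local minimum that does not fit the first example.*

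Together with [Raz22], this locates the first failure of convergence at $m\approx S$, for all widths $\tilde\omega(1)\le S\le\tilde o(n)$. It also refutes the conjecture for two trained layers and worst-case labels. Although [Raz22] allows the labels to depend on the data and the initialization, ours depend on neither.

Informally, the mechanism is a race between the layers. The second layer acts at rate about $\eta_zm$, and the first at rate at most about $\eta_wS$. For $m\gg S$ the second layer wins, forgets its initialization and solves a least squares problem. As the labels are almost constant, every output weight becomes positive. The network now computes a non-negative function, and the first layer responds to the negative label by switching off all neurons on that point.

The difficulty lies in the word *every*. Euclidean estimates leave room for $\tilde o(S)$ exceptional weights, and the trap cannot tolerate any. We use three ideas to remove them.

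- We show that the trajectory is coarsely Lipschitz in the Gaussian variables that generate the data and the initialization. By symmetry, each coordinate is well behaved with constant probability. Gaussian isoperimetry then makes all coordinates well behaved at once (Section 3.3).
- The trajectory is actually discontinuous in these variables, because activations jump. We subtract the accumulated effect of the jumps and estimate it only against the vectors on which it acts (Appendix E).
- The error on the first point never decays, so the usual convergence argument does not apply. We bound the total impulse exerted by that point in terms of the error on the others (Appendix F).

### 1.4 Related research

**Failure of convergence.** The closest earlier phenomenon is that of George, Murray, Swartworth and Needell [GMSN23], where mislabelled points end up activating no neuron. They use hinge loss, fixed output weights and data with a common signal direction. For quadratic loss, non-convergence is known in dimension one [HS22], and for small initialization with many more examples than dimensions [BF25].

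**Narrow networks in high dimension.** Other positive results use a specially chosen initialization [Cha22], or orthogonal data with output signs that stay constant [TBL+26].

**Entrywise estimates.** These are usually obtained by leave-one-out arguments for Lipschitz iterations; see e.g. [Han24]. Counting preactivations near zero goes back at least to [DZPS19]. We borrow from [Raz22] the separation into quasirandom properties and a deterministic argument.

## 2 Preliminaries and the main result

### 2.1 Notation

We write $M^j$ for the $j$th column of $M$ and $\circ$ for the entrywise product. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the Euclidean (or spectral) norm, the Frobenius norm and the largest absolute entry. For a set $\mathcal Y$ of positions, $M_{\mathcal Y}$ is $M$ with all other entries set to zero. The all-ones vector is $\mathbf 1$, and $\Pi=\operatorname{diag}(0,1,\dots,1)$.

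Throughout, $n\to\infty$ and $L=(\log n)^2$. Both $a\lesssim b$ and $a\le\tilde O(b)$ mean that $a\le L^Cb$ for an absolute constant $C$. Both $a\le\tilde o(b)$ and $b\ge\tilde\omega(a)$ mean that $L^Ca/b\to0$ for every fixed $C$. In a vector identity, $\tilde O(b)$ denotes a vector of that norm.

### 2.2 Useful facts

**Fact 1** ([CDP15, Theorem 1(i)]). *Let $(u_j)$ be a centered Gaussian vector with unit variances and covariance $\preceq 2I$. For non-negative functions $h_j$,*
$$\mathbf E\prod_j h_j(u_j)\le\prod_j\big(\mathbf E\,h_j(u_j)^2\big)^{1/2}.$$

**Fact 2** ([Ver12, Theorem 5.39 and Remark 5.40]). *Let $v_1,\dots,v_N\in\mathbb R^q$ be i.i.d. with sub-gaussian norm $O(1)$. With probability at least $1-2e^{-\Omega(u^2)}$,*
$$\Big\|\frac1N\sum_i v_iv_i^\top-\mathbf Ev_1v_1^\top\Big\|\le\max(\epsilon,\epsilon^2),\qquad \epsilon=\frac{O(\sqrt q)+u}{\sqrt N}.$$

**Fact 3** ([Mau91]). *For a standard Gaussian vector $\mathbf g$ and a measurable set $\mathcal A$,*
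$$\mathbf P[\operatorname{dist}(\mathbf g,\mathcal A)\ge u]\le e^{-u^2/4}/\mathbf P[\mathcal A].$$

We also use that a 1-Lipschitz function of a standard Gaussian vector, or of a uniform point on the sphere of radius $\sqrt n$, has sub-gaussian norm $O(1)$ after centering [Ver18, Chapter 5].

### 2.3 The model

The data are the columns of $X\in\mathbb R^{n\times m}$. For $W\in\mathbb R^{S\times n}$, $z\in\mathbb R^S$ and $\sigma(x)=\max(x,0)$, put
$$U=WX,\quad F=\sigma(U),\quad A=\sigma'(U),\quad f=F^\top z,\quad e=f-y.$$
The loss is $\frac12\|e\|^2$. With the subscript $+$ denoting the next iterate, gradient descent is
$$W_+=W-\eta_w(A\circ ze^\top)X^\top,\qquad z_+=z-\eta_zFe.$$
We set $\sigma'(0)=0$. For almost every $y$ this convention is never used [Raz22, Appendix A].

### 2.4 Data, initialization and the main result

Let $X^j=g_j/\|g_j\|$. The vectors $g_j\in\mathbb R^n$ and the matrix $W_0$ have i.i.d. $\mathcal N(0,1)$ entries, and $z_0$ is independent and uniform in $\{\pm1\}^S$. Put
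$$y^*=\sqrt S\,(-1,1,\dots,1)^\top,\qquad z^*=\sqrt{2\pi/S}\;\mathbf 1 .$$

**Theorem 2.** *Assume that*
$$\tilde\omega(S)\le m\le S^2,\qquad nS\ge\tilde\omega(m^2),\qquad 0<\eta_w\le\eta_z\le\frac1{mS^2}.\tag{2}$$
*With probability $1-n^{-\omega(1)}$, the following holds for all $y$ with $\|y-y^*\|\le1$. Gradient descent converges to a point at which every output weight is $(1+o(1))\sqrt{2\pi/S}$ and*
$$f=(0,y_2,\dots,y_m)^\top.$$
*This point is a local minimum with loss $(\frac12+o(1))S$, whereas the global minimum is $0$.*

**Corollary 3.** *Let $\tilde\omega(1)\le S\le\tilde o(n)$ and $0<\eta_w\le\eta_z\le\tilde o(1/(mS^2))$. Consider the event that gradient descent converges to a global minimum for almost all $y$ with $\|y\|\le2\sqrt{mS}$.*

- *Its probability is $1-n^{-\omega(1)}$ if $m\le\tilde o(S)$.*
- *Its probability is $n^{-\omega(1)}$ in the non-empty range $\tilde\omega(S)\le m\le\min\big(S^2,\tilde o(\sqrt{nS})\big)$.*

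*Proof.* In the first case (1) holds automatically, so [Raz22] applies. The second case follows from Theorem 2. ∎

**Remark.** Dividing the output by $\sqrt S$ gives the normalization of [DZPS19] and preserves $\eta_z/\eta_w$. In that normalization the labels are $(-1,1,\dots,1)$.

## 3 Proof of the main result

We fix a vector $z_0$ with $|\mathbf 1\cdot z_0|\le L\sqrt S$, which excludes probability $n^{-\omega(1)}$. The remaining randomness is the *input* $\mathbf g=(W_0,g_1,\dots,g_m)$.

**Parameters.** Let
$$\gamma=\sqrt{S/m}+\frac m{\sqrt{nS}},\qquad \delta=\gamma^{1/3},\qquad \Lambda=\gamma^{1/10}\sqrt{m/S},\qquad k=\lceil\Lambda^2\rceil .$$
By (2),
$$\gamma\le\tilde o(1),\qquad S^{-1/2}\le\gamma,\qquad \sqrt{m/n}\le\gamma,\qquad \tilde\omega(1)\le\Lambda\le\tilde o(\sqrt S).$$
Let $K=L^{C_0}$, where the large constant $C_0$ is chosen in Section 3.3. *Constants hidden in $O$, $\tilde O$ and $\lesssim$ never depend on $C_0$.* Powers of $K$ are absorbed only into $\tilde o$.

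**Time.** Put $\eta=\eta_w$ and $\kappa=\eta_z/\eta_w\ge1$. We index the $\tau$th iterate by the time $s=\eta\tau$, and write $\int_{t_0}^t$ for $\eta\sum_{t_0\le s<t}$. With $X^\top X=I+E$,
$$U_+=U-\eta(A\circ ze^\top)(I+E).\tag{3}$$
Let $T_1=L/(\kappa m)$ and $T=L^2$, both rounded down to multiples of $4\eta$. *Phase 1* is $s<T_1$ and *phase 2* is $s\ge T_1$. Let $\zeta_s=\sqrt S$ for $s<T_1/2$ and $\zeta_s=1$ afterwards. Then
$$\int_0^{T_1}\zeta^2\le ST_1\lesssim\gamma^2,\qquad \int_0^T\zeta^2\lesssim1.$$
Let $\chi_s=0$ in phase 1 and $\chi_s=(1-\pi\eta)^{(s-T_1)/\eta}$ in phase 2. Finally, write $\xi=z-z^*$ and $p=U^1$.

### 3.1 Quasirandom properties

Let $\mu=(2\pi)^{-1/2}$, $\mathring F=F_0-\mu\mathbf 1\mathbf 1^\top$ and $\Xi=\operatorname{sign}(U_0)$. An input is *quasirandom* if it has the following properties. Appendix A shows that they hold with probability $1-n^{-\omega(1)}$.

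**(Q1) Norms.** $\|g_j\|\ge\sqrt n/2$ for all $j$, and $\|W_0\|\le2\sqrt n$.

**(Q2) Almost orthogonality.** Every $q\times q$ principal submatrix of $E$ has norm at most $L\sqrt{q/n}$. In particular, $\|E\|\le L\sqrt{m/n}$ and $\|E\|_\infty\le2L/\sqrt n$.

**(Q3) Few small preactivations.** All entries of $U_0$ have absolute value in $(0,L]$. For every $\vartheta>0$, the number of entries in $[-\vartheta,\vartheta]$ is at most $6\vartheta S+L$ in each column and at most $6\vartheta m+L$ in each row.

**(Q4) Balance.** Row sums of $\mathring F$ are at most $L\sqrt m$ in absolute value, and column sums of $\mathring F$ and $\Xi$ are at most $L\sqrt S$. Also $\|\Xi\|\le L\sqrt m$.

**(Q5) Isotropic features.** $\big\|\mathring F\mathring F^\top-(\frac12-\mu^2)mI\big\|\lesssim\gamma m$.

**(Q6) Spread cross-talk.** For every $u\in\mathbb R^m$ we can write $\Xi\operatorname{diag}(u)E=P+R$, where $\|P\|_\infty\lesssim\|u\|/\sqrt n$ and $\|R\|_F\lesssim\|u\|\sqrt{m/n}$.

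We note three consequences. First, (Q3) and Markov's inequality give
$$\|u-U_0^j\|\le\tilde o(\sqrt S)\ \Longrightarrow\ u\text{ and }U_0^j\text{ agree in sign outside }\tilde o(S)\text{ coordinates}.\tag{4}$$
Second, put $r=\Pi\mathring F^\top z^*$. Since $\mu\,\mathbf 1\cdot z^*=\sqrt S$, for $\|y-y^*\|\le1$ we have
$$F_0^\top z^*-y=r+O(\sqrt S),\qquad \|r\|\le2\sqrt m,\qquad\|r\|_\infty\le3L.\tag{5}$$
Third, call an $S\times m$ matrix $F$ *stiff* if $\|F\|\le2L\sqrt{mS}$ and
$$\|F^\top v\|\ge\tfrac15\sqrt m\,(\|v\|+|\mathbf 1\cdot v|)\quad\text{for all }v .$$

**Lemma 4.**

*(a) If $\|u\|,\|R\|\le o(\sqrt m)$, then $F_0+\mathbf 1u^\top+R$ is stiff.*

*(b) If $F$ is stiff, every vector $w+c\mathbf 1$ equals $Fb$ for some $b$ with $\|b\|\le5(\|w\|+|c|)/\sqrt m$.*

*(c) If $F$ is stiff and $v_+=v-\eta_zF(F^\top v+b)$, then*
$$\|v_+\|^2\le\|v\|^2-\eta_z\|F^\top v+b\|^2+2\eta_z\|b\|^2.\tag{6}$$
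*If such steps are made throughout $[t_0,s)$, with $F$ and $b$ allowed to vary, then*
$$\|v_s\|^2\le e^{-\kappa m(s-t_0)/50}\|v_{t_0}\|^2+\frac{150}m\max\|b\|^2.\tag{7}$$

The proof is in Appendix A. The exponential in (7) is $n^{-\omega(1)}$ once $s-t_0\ge T_1/4$.

### 3.2 Deterministic part

A *run* is the trajectory from a quasirandom input with labels satisfying $\|y-y^*\|\le1$. For a time-dependent vector $v\in\mathbb R^m$, let $\bar v=v$ in phase 1 and $\bar v=\Pi v$ in phase 2. For $J\subseteq[m]$ put
$$a_J(s)^2=\sum_{j\in J}\int_0^s\Big(\bar e_j^{\,2}+\big(\overline{E\bar e}\big)_j^2\Big).$$

A run is *flat at time* $s\le T$ if both of the following hold:

- $\|\xi_s\|_\infty\le K$ in phase 1, and $\|\xi_s\|_\infty\le1/(K\sqrt S)$ in phase 2;
- $a_J(s)\le K\Lambda$ whenever $|J|\le k$.

It is *flat before* $t$ if it is flat at all times $s<t$. In phase 2, flatness puts every output weight in $[2/\sqrt S,3/\sqrt S]$.

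The next three lemmas are proved in Appendices C, E and F.

**Lemma 5 (Euclidean bounds).** *Let a run be flat before $t\le T$, and let $s\le t$.*

*(i) $F_s=F_0+\mathbf 1u^\top+R$ with $\|u\|,\|R\|\le o(\sqrt m)$, so $F_s$ is stiff. Also $\|z_s\|\le O(\zeta_s)$, $\|e_s\|\lesssim\zeta_s\sqrt m$, and $a_J(s)\le2K\Lambda$ for $|J|\le k$.*

*(ii) $\|p_s\|_\infty\le L+2$, and $\|U_s^j-U_0^j\|\le\tilde o(\sqrt S)$ for $j\ge2$.*

*(iii) If $s\ge T_1$, then $\|\xi_s\|\lesssim\delta$ and $\int_{T_1}^s\|e-\chi r\|^2\lesssim\delta^2m$. Moreover, $e_s$ is within $\tilde O(\delta\sqrt m)$ of a vector with entries $\tilde O(1)$.*

*(iv) There is a set of $n^{O(1)}$ checkpoints, containing $0$ and $T_1$ and independent of the run, such that $\|z_s-z_{s_0}\|\le1/n$ for the last checkpoint $s_0\le s$.*

Parts (i) and (iii) imply $\int_0^t\|e\|^2\le O(m)$.

**Lemma 6 (stability).** *Let two runs, the second marked by hats, be flat before $t\le T$. Let their inputs be at distance at most $L\sqrt k$. Then*
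$$|a_J(t)-\hat a_J(t)|\lesssim\Lambda\ \text{ for all }J,\qquad \|z_t-\hat z_t\|\le\begin{cases}\tilde o(1),&t<T_1,\\ \tilde o(S^{-1/2}),&t\ge T_1.\end{cases}$$
*If $t\le T_1$, the first bound also holds when the second trajectory uses $y^*$ with its first two entries interchanged.*

**Lemma 7 (the trap).** *A run that is flat throughout $[0,T]$ satisfies the conclusion of Theorem 2.*

### 3.3 Probabilistic part

Let $\mathcal F_t$ be the set of quasirandom inputs whose run with labels $y^*$ is flat before $t$. We prove that for $t\le T$,
$$\mathbf P[\mathcal F_t]\ge\tfrac12\ \Longrightarrow\ \mathbf P[\mathcal F_{t+\eta}]\ge1-n^{-\omega(1)},\tag{8}$$
with an error bound independent of $t$. The set $\mathcal F_0$ consists of all quasirandom inputs. Hence (8) yields flatness on $[0,T]$, and the errors do not accumulate over the steps.

**Reference sets.** For $J\subseteq\{2,\dots,m\}$ of size $k$, for $\nu\in[S]$ and for checkpoints $s_0\le t$, define
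$$\mathcal A_J=\{\mathbf g\in\mathcal F_t: a_J(t)\le L\Lambda\},\qquad \mathcal A_{\nu,s_0}=\{\mathbf g\in\mathcal F_t:|(\xi_{s_0})_\nu|\le4\|\xi_{s_0}\|/\sqrt S\}.$$
We claim that each has probability at least $1/4$.

The set $\mathcal F_t$ is invariant under permutations of the data points $2,\dots,m$, and on it $a_{[m]}(t)^2\le O(m)$. Thus $\mathbf E[a_J(t)^2;\mathcal F_t]\le O(k)$, and Markov's inequality handles $\mathcal A_J$.

The set $\mathcal F_t$ is also invariant under permutations of neurons with the same initial output weight. Each of the two classes has at least $S/3$ members. At most $S/16$ indices can violate the inequality defining $\mathcal A_{\nu,s_0}$. Hence $\mathbf P[\mathcal F_t\setminus\mathcal A_{\nu,s_0}]\le3/16$, which proves the claim.

Call an input *typical* if it is quasirandom and lies at distance less than $L\sqrt k$ from every reference set. There are at most $m^k+n^{O(1)}$ reference sets, so by Fact 3 an input is typical with probability $1-n^{-\omega(1)}$. Let $\mathbf g'$ be $\mathbf g$ with $g_1$ and $g_2$ interchanged. We may assume that both are typical.

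**Induction on time.** Suppose that the runs from $\mathbf g$ and $\mathbf g'$ are flat before $s\le t$. Apply Lemma 6 at time $s$ to each of them and a nearby member of each reference set. With Lemma 5, this gives for both runs
$$a_J(s)\lesssim\Lambda,\qquad \|\xi_s\|_\infty\le\begin{cases}O(1),&s<T_1,\\ \tilde o(S^{-1/2}),&s\ge T_1,\end{cases}\tag{9}$$
for all $J$ with $|J|\le k$ and $1\notin J$.

It remains to bound $a_{\{1\}}(s)=a_{\{1\}}(\min(s,T_1))$. After renumbering, the run from $\mathbf g'$ is the trajectory from $\mathbf g$ with the first two labels interchanged. Flatness in phase 1 is unaffected by renumbering. By (9) with $J=\{2\}$, the first coordinate of this trajectory contributes $\tilde O(\Lambda)$. The last clause of Lemma 6 now gives $a_{\{1\}}(s)\lesssim\Lambda$ for $\mathbf g$, and symmetrically for $\mathbf g'$.

So (9) holds for all $|J|\le k$. Its constants do not depend on $C_0$, and we choose $C_0$ so that (9) implies flatness at time $s$. This completes the induction and proves (8).

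Finally, fix an input for which (9) holds on $[0,T]$, and let $\|y-y^*\|\le1$. If the run with labels $y$ is flat before $s$, Lemma 6 compares it with the run with labels $y^*$ and gives (9) for it too, with larger absolute constants. For large $C_0$ it is therefore flat on $[0,T]$. Lemma 7 completes the proof of Theorem 2. ∎

## 4 Conclusion

The hypothesis $m\ll S$ in [Raz22] is tight for ordinary gradient descent, and for every larger ratio $\eta_z/\eta_w$, whenever $S\ll n$. A convergence theorem that passes this threshold must restrict the labels, slow down the second layer, change the initialization, or exclude this range of dimensions.

Our result does not cover $\eta_z=0$, which is the setting of the experiments in [Raz22]. Nor does it cover $S\ge n$, since the proof uses the near orthogonality of the data throughout. It would be interesting to know whether the same labels remain a counterexample when $S\ge n$, and at which ratio $\eta_z/\eta_w$ the trap disappears.

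## A Quasirandom properties and stiffness

**(Q1), (Q2).** For $|J|=q$, apply Fact 2 with $u=\sqrt{Lq}$ to the $n$ rows of $(g_j)_{j\in J}$. The Gram matrix of these $g_j$, divided by $n$, is within $O(\sqrt{Lq/n})$ of the identity, except with probability $2e^{-\Omega(Lq)}$. Take a union bound over $J$; the case $q=1$ controls the normalization. In the same way, $W_0W_0^\top/n-I$ has entries $\tilde O(n^{-1/2})$ and norm $\tilde O(\sqrt{S/n})$.

For (Q3), (Q4) and (Q6), fix an $X$ satisfying (Q2). The rows of $U_0$ are then independent $\mathcal N(0,I+E)$ vectors, and Fact 1 applies to its entries. In particular, for every fixed matrix $M$,
$$\mathbf E\,e^{\langle\Xi,M\rangle}\le\prod_{\nu,j}\cosh(2M_{\nu j})^{1/2}\le e^{\|M\|_F^2}.\tag{10}$$

**(Q3).** The first claim is a Gaussian tail bound. Among $N$ given entries, let $N_\vartheta$ lie in $[-\vartheta,\vartheta]$. Fact 1 gives $\mathbf Ee^{N_\vartheta}\le(1+6\vartheta)^{N/2}$. Hence $N_\vartheta\le3\vartheta N+L/2$ except with probability $e^{-L/2}$. Take a union bound over rows, columns and powers of two $\vartheta\in[1/(2n),1]$.

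**(Q4).** Column sums are sums of independent centered sub-gaussian variables. A row sum of $\mathring F$ is a centered $\sqrt{2m}$-Lipschitz function of a Gaussian vector. The bound on $\|\Xi\|$ follows from (10) and Fact 2.

**(Q6).** Let $v\in\{0,\pm1\}^m$ have $q$ non-zero entries, and let $Y\in\{0,\pm1\}^{S\times m}$ have $l\le q$ of them. By (Q2), $\|YE\operatorname{diag}(v)\|_F\le L\sqrt{2ql/n}$. There are $n^{O(q)}$ such pairs, so (10) and a union bound give
$$\langle Y,\Xi\operatorname{diag}(v)E\rangle\le2L^2q\sqrt{l/n}$$
for all of them. Thus the $l$th largest absolute entry of $\Xi\operatorname{diag}(v)E$ is at most $2L^2q/\sqrt{ln}$. Putting the $q$ largest entries into $R$ proves (Q6) for $v$.

For a general $u$, let $u_1^*\ge\dots\ge u_m^*\ge u_{m+1}^*=0$ be its ordered absolute values. Then $u=\sum_q(u_q^*-u_{q+1}^*)v_q$ with $v_q$ as above, and
$$\sum_q(u_q^*-u_{q+1}^*)\sqrt q\le\sum_qu_q^*/\sqrt q\lesssim\|u\|.$$

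**(Q5).** Now fix $W_0$ with the properties found above. The columns of $\mathring F$ are i.i.d. and are $2\sqrt n$-Lipschitz functions of a point $x$ on the unit sphere. For vectors $w,w'$ with cosine $c$,
$$\mathbf E\,\sigma(w\cdot x)=\frac{\mu\|w\|}{\sqrt n}\big(1+O(1/n)\big),$$
$$\mathbf E\,\sigma(w\cdot x)\sigma(w'\cdot x)=\frac{\|w\|\|w'\|}{n}\cdot\frac{c(\pi-\arccos c)+\sqrt{1-c^2}}{2\pi}$$
(cf. [Raz22, Appendix C]). The last fraction is $\mu^2+c/4+O(c^2)$, and it equals $1/2$ at $c=1$.

So a column has mean of norm $\tilde O(\sqrt{S/n})$. Its covariance has diagonal entries $\frac12-\mu^2+\tilde O(n^{-1/2})$. Off the diagonal it agrees with $W_0W_0^\top/(4n)$ up to $\tilde O(1/n)$. Hence the second moment matrix is within $\tilde O(\sqrt{S/n})$ of $(\frac12-\mu^2)I$, and Fact 2 gives (Q5).

**Proof of Lemma 4.** (a) Expand the squared norm of $F_0^\top v=\mathring F^\top v+\mu(\mathbf 1\cdot v)\mathbf 1$. By (Q4) the cross term is $\tilde O(\gamma m)\|v\||\mathbf 1\cdot v|$. With (Q5) this gives $\|F_0^\top v\|\ge\frac14\sqrt m(\|v\|+|\mathbf 1\cdot v|)$, and the perturbation is negligible.

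(b) Take $v=(FF^\top)^{-1}(w+c\mathbf 1)$ and $b=F^\top v$. Then $\|b\|^2=v\cdot(w+c\mathbf 1)\le5(\|w\|+|c|)\|b\|/\sqrt m$.

(c) Expanding $\|v_+\|^2$ and using $\eta_z\|F\|^2\le4L^2/S\le\frac12$ gives (6). Since $\|F^\top v+b\|^2\ge\frac m{50}\|v\|^2-\|b\|^2$, iteration gives (7). ∎

## B An energy estimate

The following lemma is used twice: to compare a run with an explicit approximate solution, and to compare two runs.

**Lemma 8.** *Let $\Theta\ge1$. Let $\zeta$ be any weight on $[t_0,t)$ with $1\le\zeta\le\sqrt S$ and $\int\zeta^2\lesssim1$. Consider a trajectory with $F$ stiff, and sequences $\hat z,\hat e$, such that $\|z\|,\|\hat z\|\le O(\zeta)$ and $\|e\|,\|\hat e\|\lesssim\zeta\sqrt m$. Put*
$$d=z-\hat z,\qquad\Delta=e-\hat e,\qquad\lambda=\|\hat e\|/\sqrt m.$$
*Suppose that matrices $D,M,V,\Psi$, vectors $b,c$ and numbers $0\le\beta\le O(\zeta)$ satisfy on $[t_0,t)$:*

*(C1) $D_+=D-\eta M(I+E)+\eta\Psi$, where $\|M\|_F\lesssim\zeta^2\sqrt m$ and $\|D_{t_0}\|_F+\sqrt m\|d_{t_0}\|+\int\|\Psi\|_F\lesssim\Theta$;*

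*(C2) $\langle D,M\rangle\ge\langle V,ze^\top-\hat z\hat e^\top\rangle$ and $\|V\|_F\le\|D\|_F$;*

*(C3) $\Delta=F^\top d+V^\top z+c$, where $\|c\|\le\beta\|D\|_F+\tilde O(\zeta\Theta)$;*

*(C4) $d_+=d-\eta_zF(\Delta+b)$, where $\|b\|\le5\lambda\|D\|_F+\tilde O(\zeta\Theta)$;*

*(C5) $\int(\beta^2+\lambda^2+\lambda\zeta)\le O(1)$.*

*Then for $s\in[t_0,t]$,*
$$\|D_s\|_F^2+\int_{t_0}^s\|\Delta\|^2\lesssim\Theta^2,\qquad\|d_s\|\lesssim\Theta\sqrt{S/m}.$$
*If $\zeta=1$ on $[\max(t_0,s-T_1/4),s)$, then $\|d_s\|\lesssim\Theta/\sqrt m$.*

*Proof.* Let $\mathcal H=\langle D(I+E)^{-1},D\rangle+\|d\|^2/\kappa$, so that $\mathcal H\ge\frac12\|D\|_F^2$. By (C1), (C4) and $\eta_z\|F\|^2=o(1)$,
$$\begin{aligned}\mathcal H_+-\mathcal H\le{}&-2\eta\big[\langle D,M\rangle+F^\top d\cdot(\Delta+b)\big]+4\eta\|D\|_F\|\Psi\|_F\\&+O(\eta^2)\big(\|M\|_F^2+\|\Psi\|_F^2\big)+o(\eta)\|\Delta+b\|^2.\end{aligned}$$
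Put $\Gamma=5\lambda\|D\|_F+\|b\|$. We have $ze^\top-\hat z\hat e^\top=z\Delta^\top+d\hat e^\top$, and stiffness gives $\|d\|\le5\|F^\top d\|/\sqrt m$. By (C2) and (C3), the square bracket is therefore at least
$$\|\Delta\|^2-\|\Delta\|\|c\|-\Gamma\|F^\top d\|\ \ge\ \tfrac12\|\Delta\|^2-O\big(\|c\|^2+\Gamma^2+\Gamma\zeta\|D\|_F\big).$$
The last step uses $\|F^\top d\|\le\|\Delta\|+\|z\|\|D\|_F+\|c\|$.

Also $\sum\eta^2\|M\|_F^2\lesssim\eta mS\le1$ and $\sum\eta^2\|\Psi\|_F^2\lesssim\Theta^2$. Hence
$$\mathcal H_+\le\big(1+O(\eta)(\beta^2+\lambda^2+\lambda\zeta)\big)\mathcal H-\tfrac\eta2\|\Delta\|^2+\epsilon_s,\qquad\sum_s\epsilon_s\lesssim\Theta\big(\Theta+\max\|D\|_F\big).$$
By (C5) the product of the multipliers is $O(1)$. Thus $\max\|D\|_F^2+\int\|\Delta\|^2\lesssim\Theta(\Theta+\max\|D\|_F)$, which gives the first bound.

Now $d_+=d-\eta_zF(F^\top d+b')$, where $b'=V^\top z+c+b$ has norm $\tilde O(\zeta\Theta)$. Both bounds on $d$ follow from (7). ∎

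Given matrices $U$ and $\hat U$, their *secant matrix* $\tilde A$ has entries in $[0,1]$ and satisfies $\sigma(U)-\sigma(\hat U)=\tilde A\circ(U-\hat U)$. We take $\tilde A=A$ wherever $U$ and $\hat U$ have the same sign.

## C The trajectory in the Euclidean norm

We prove Lemma 5.

**An approximate solution.** Let $Z=\pi^{-1}A_0\circ z^*r^\top$. In phase 2 put
$$\hat z=z^*,\qquad\hat e=\chi r,\qquad\hat U=U_0-(1-\chi)Z,\qquad\hat F=F_0-(1-\chi)Z.$$
Then $\hat U_+=\hat U-\eta A_0\circ z^*\hat e^\top$. We have $\|Z\|_F\le O(\sqrt m)$ and $\|Z\|_\infty\lesssim S^{-1/2}$, so (Q3) gives
$$\|\sigma(\hat U)-\hat F\|_F\lesssim\sqrt m\,S^{-1/4}\le\delta\sqrt m.\tag{11}$$
Write $A_0=\frac12(\mathbf 1\mathbf 1^\top+\Xi)$. By (Q4), $Z=\mathbf 1u^\top+R$ with $\|u\|,\|R\|\lesssim\gamma\sqrt m$, and $Z^\top z^*=r+\tilde O(\gamma\sqrt m)$. With (5) this gives
$$\hat F^\top z^*-y=\hat e+\tilde O(\gamma\sqrt m).\tag{12}$$
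Next, $F_0r=\mathring F\Pi\mathring F^\top z^*+\mu(\mathbf 1\cdot r)\mathbf 1$. By (Q5) the first term is $(\frac12-\mu^2)mz^*+\tilde O(\gamma m)$. By (Q4), $|\mathbf 1\cdot r|\lesssim\sqrt{mS}$. Consequently,
$$F_0r\text{ and }\hat Fr\text{ have the form }w+c\mathbf 1\text{ with }\|w\|+|c|\lesssim\gamma m.\tag{13}$$

**Induction hypothesis.** Suppose that up to and including time $s\le t$,
$$\|U-U_0\|_F\le\sqrt S\ \text{ on }[0,T_1],\qquad\|U-\hat U\|_F\le\sqrt m/L\ \text{ afterwards}.\tag{14}$$
We derive (i)–(iii) up to time $s$, and improve (14) by a factor $\tilde o(1)$. By (i), one step changes $U$ by less than 1 in Frobenius norm. So (14) extends to the next time.

**(i).** The claim about $F$ follows from (14), (11) and the form of $Z$.

We have $\xi_+=\xi-\eta_zF(F^\top\xi+b)$, where $b=F^\top z^*-y$ has norm $O(\sqrt m)$. By (7), $\|\xi\|\le O(\sqrt S)$ always, and $\|\xi\|\le O(1)$ from time $T_1/4$ on.

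Next, $e_+=(I-\eta_zF^\top F)e+(F_+-F)^\top z_+$, so $\|e_+\|\le(1+O(\eta S))\|e\|$. Thus $\|e\|$ at most doubles over any interval of length $T_1$. By (Q5) and the choice of $z_0$, $\|e_0\|\lesssim\sqrt{mS}$. For $s\ge T_1/2$, summing (6) over $[s-T_1/4,s)$ shows that the average of $\|e\|^2$ there is $O(m)$. This proves $\|e_s\|\lesssim\zeta_s\sqrt m$.

One step therefore adds less than 1 to $a_J^2$, and $a_J(s)\le2K\Lambda$ follows from flatness.

On $[0,T_1]$ we now get $\|U-U_0\|_F\lesssim ST_1\sqrt m\lesssim\gamma\sqrt S$, which improves (14). On this interval, $b=r+O(\sqrt S)$ and $Fr=F_0r+O(\sqrt{mS})$. By (13) and Lemma 4(b), we may replace $b$ by a vector of norm $\tilde O(\gamma\sqrt m)$ without changing $Fb$. So (7) gives $\|\xi_{T_1}\|\lesssim\gamma$.

**(ii).** For $j\ge2$, (3) gives
$$\|U_s^j-U_0^j\|\le\int\|z\||e_j|+\|E\|\int\|z\|\|e\|\lesssim K\Lambda+m/\sqrt n\le\tilde o(\sqrt S).$$
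In phase 1 each $p_\nu$ moves by $\tilde O(KT_1\sqrt{mS})\le\tilde o(1)$. In phase 2,
$$(p_+)_\nu=p_\nu-\eta z_\nu(A_{\nu1}e_1+u_\nu),\qquad|u_\nu|\le\|E\|\|\bar e\|\le\tilde o(\sqrt S).\tag{15}$$
Here $z_\nu\in[2/\sqrt S,3/\sqrt S]$. As long as $\|p\|_\infty\le3L$,
$$\sqrt S-1\le e_1=z\cdot\sigma(p)-y_1\lesssim\sqrt S.\tag{16}$$
So in one step a positive $p_\nu$ decreases by between $\eta$ and $\tilde O(\eta)$, and a non-positive one moves by $\tilde o(\eta)$. This proves (ii).

**(iii).** We apply Lemma 8 on $[T_1,s)$ with $\zeta=1$, $\Theta=\delta\sqrt m$ and
$$D=U-\hat U,\qquad V=A\circ D,\qquad M=A\circ(ze^\top-z^*\hat e^\top).$$
Then (C2) holds with equality in its first part, and
$$\Psi=-(A-A_0)\circ z^*\hat e^\top-(A\circ z^*\hat e^\top)E.$$
Since $\|U-U_0\|_F\le O(\sqrt m)$, property (Q3) with $\vartheta=S^{-1/3}$ shows that $A-A_0$ has $O(mS^{2/3})$ non-zero entries. Hence $\|\Psi\|_F\lesssim(S^{-1/6}+\gamma)\sqrt m\lesssim\Theta$. The initial conditions were checked in (i), so (C1) holds.

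Let $\tilde A$ be the secant matrix of $U,\hat U$. By (11) and (12), the identity in (C3) holds with
$$c=-V^\top\xi+((\tilde A-A)\circ D)^\top z^*+\tilde O(\Theta).$$
Flatness gives $\|\xi\|\le1/K$. By (ii), the first column of $D$ has norm $\tilde O(\sqrt S)\le\Theta$. By (ii) and (4), every other column of $\tilde A-A$ has $\tilde o(S)$ non-zero entries. So we may take $\beta=2/K$.

For (C4) we need $Fb=F\hat e=\chi\hat Fr+(F-\hat F)\hat e$. Such a $b$ exists by (11), (13) and Lemma 4(b). Finally $\lambda\le2\chi$, which gives (C5).

Lemma 8 yields the two bounds in (iii), and also $\|D_s\|_F\lesssim\delta\sqrt m$, which improves (14). Since $\|F-\mu\mathbf 1\mathbf 1^\top\|\le O(\sqrt m)$, (12) now gives
$$e=\chi r+\mu(\mathbf 1\cdot\xi)\mathbf 1+\tilde O(\delta\sqrt m).$$
The bound $\|e\|\lesssim\sqrt m$ forces $|\mathbf 1\cdot\xi|\lesssim1$. This completes (iii).

**(iv).** The increment $v=z_+-z$ satisfies
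$$v_+=(I-\eta_zF_+F_+^\top)v-\eta_z\big[F_+(F_+^\top z-y)-F(F^\top z-y)\big].$$
Since $F_+$ is stiff and $\|F_+-F\|\le\eta n^{O(1)}$, we get
$$\|v_s\|\le n^{O(1)}\big(\eta_ze^{-\kappa ms/25}+\eta\big).$$
This bound is independent of the run, and its sum over $s<T$ is $n^{O(1)}$. Place a new checkpoint whenever the sum since the previous one exceeds $1/n$. ∎

## D Where activations can change

Fix a run that is flat before $t\le T$, and put
$$\alpha=K^2/\sqrt S,\qquad\phi=K^3/\sqrt S.$$
Call column $j$ *exceptional* if $j=1$ or $a_{\{j\}}(t)>2K$. By Lemma 5(i) there are at most $k$ such columns. Positions in the other columns are *ordinary*.

Flatness gives $\int_0^t\|z\|_\infty^2\le10L^2/S$. Hence $\int_0^t\|z\|_\infty\|e\|\lesssim\sqrt{m/S}$. By Cauchy–Schwarz, every set $\mathcal Y$ of ordinary positions satisfies
$$\int_0^t\|(ze^\top)_{\mathcal Y}\|_F\le\alpha\sqrt{|\mathcal Y|},\qquad\int_0^{\min(t,T_1)}\|(ze^\top)_{\mathcal Y}\|_F\le K^3\sqrt{|\mathcal Y|/m}.\tag{17}$$
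The same holds with $E\bar e$ in place of $e$.

Let $\Sigma$ be the set of ordinary positions with $|(U_0)_{\nu j}|\le\phi$. By (Q3),
$$\Sigma\text{ has at most }7\phi m\text{ positions per row and }7\phi S\text{ per column}.\tag{18}$$
Let $B=(A\circ ze^\top)E$ be the cross-talk term in (3).

**Lemma 9.** *We can write $B=\frac12z(E\bar e)^\top+P+R$, where*
$$\max_{\nu,j}\int_0^t|P_{\nu j}|\le K^7\gamma/\sqrt S,\qquad\int_0^t\|R\|_F\le1.$$
*The set $\mathcal X$ of ordinary positions at which $|U_s-U_0|>\phi/2$ for some $s\le t$ has size at most $16/\phi^2$.*

*Proof.* We use induction on the upper limit of time, keeping the exceptional columns fixed. At all earlier times, $A-A_0$ is supported on $\Sigma$, the exceptional columns, and a fixed set of at most $16/\phi^2$ further positions. Split $A\circ ze^\top$ into four parts and multiply each by $E$.

1. The part $A\circ z(e-\bar e)^\top$ goes into $P$. By (16) and (Q2), it contributes $\tilde O(n^{-1/2})$ to each integral.
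2. The part $A_0\circ z\bar e^\top$ equals $\frac12z\bar e^\top+\frac12\operatorname{diag}(z)\,\Xi\operatorname{diag}(\bar e)$. Its first summand gives the explicit term. By (Q6), the second contributes $\tilde O(\sqrt{m/(nS)})$ to $P$ and $\tilde O(m/\sqrt{nS})$ to $R$.
3. The restriction of $(A-A_0)\circ z\bar e^\top$ to $\Sigma$ goes into $P$. By (17) and (18), it contributes at most
$$7\phi m\cdot\alpha\cdot2L/\sqrt n\le K^6\gamma/\sqrt S.\tag{19}$$
4. The rest of $(A-A_0)\circ z\bar e^\top$ goes into $R$. It contributes at most $\|E\|\big(4\alpha/\phi+\tilde O(K\Lambda)\big)$. This is $\tilde o(1)$ because $\Lambda\sqrt{m/n}\le\gamma$.

This proves the decomposition. By (3) and (17), the total movement of an ordinary entry is at most
$$2\alpha+K^7\gamma/\sqrt S+\int|R_{\nu j}|\le\phi/4+\int|R_{\nu j}|.$$
The matrix of integrals $\int|R_{\nu j}|$ has Frobenius norm at most 1. So at most $16/\phi^2$ of them exceed $\phi/4$. ∎

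## E Nearby inputs have nearby trajectories

We prove Lemma 6. Hats now refer to the second run, and $\tilde A$ is the secant matrix of $U,\hat U$. By (Q1),
$$\|U_0-\hat U_0\|_F\lesssim\Lambda,\qquad\|r-\hat r\|\lesssim\Lambda,\qquad\|E-\hat E\|\lesssim\Lambda/\sqrt n.$$
Call a column exceptional if it is exceptional for either run, and shrink $\Sigma$ accordingly.

Let $\mathcal X^*$ consist of the ordinary positions that lie in $\mathcal X\cup\hat{\mathcal X}$ or have $|U_0-\hat U_0|>\phi/2$. Then $|\mathcal X^*|\lesssim\Lambda^2/\phi^2$. At ordinary positions outside $\Sigma\cup\mathcal X^*$ we always have $A=\hat A=\tilde A=A_0$. Moreover, by Lemma 5(ii) and (4), in phase 2
$$A=\hat A=\tilde A\text{ outside }\tilde o(S)\text{ positions in each column }j\ge2.\tag{20}$$

Define
$$Y=(A-\hat A)\circ\hat z\,\bar{\hat e}^\top,\qquad N_s=-\int_0^sY_\Sigma,\qquad\mathcal E=\tilde A\circ(N+NE\Pi).$$
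Thus $N$ is the accumulated effect of disagreeing activations on $\Sigma$. Its first column is zero, and $\|N\|_\infty\le\alpha$ by (17).

**Lemma 10.** *At all times before $t$, we have $\|\mathcal E^\top\hat z\|\lesssim\zeta\Lambda$ and $\|\mathcal E\hat e\|\lesssim\zeta\Lambda\sqrt m$.*

*Proof.* **The term $\tilde A\circ(NE\Pi)$.** We show that its spectral norm is at most $\Lambda$. For this we may drop $\Pi$. Let $A'$ equal $\tilde A$ on $\Sigma$ and $A_0$ elsewhere. Then $\tilde A-A'$ has at most $|\mathcal X^*|+2kS\lesssim\Lambda^2S$ non-zero entries. The entries of $NE$ obey the bound (19). Hence $\|(\tilde A-A')\circ NE\|_F\le\tilde o(\Lambda)$.

For unit vectors $w,u$,
$$w^\top(A'\circ NE)u=\langle\operatorname{diag}(w)N,\;A'\operatorname{diag}(u)E\rangle\le\alpha\sqrt{7\phi m}\,\big\|(A'\operatorname{diag}(u)E)_\Sigma\big\|_F .$$
Write $A'=\frac12\mathbf 1\mathbf 1^\top+\frac12\Xi+(A'-A_0)$. By (18), the first and third summands each contribute at most $\sqrt{7\phi S}\,\|E\|$ to the last norm. By (Q6), the second contributes $\tilde O(\sqrt{|\Sigma|/n}+\sqrt{m/n})$. Altogether,
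$$\|A'\circ NE\|\lesssim\alpha\phi m\sqrt{S/n}\le K^5\gamma.$$

**The term $\tilde A\circ N$.** By (18) and the Schur test,
$$\|\tilde A\circ N\|\le7\phi\sqrt{mS}\,\|N\|_\infty.\tag{21}$$
In phase 1, (17) bounds this by $7K^6\le\Lambda$, and we are done. In phase 2 it is at most $7K^5\sqrt{m/S}$, which is slightly too large. We improve on it by proving
$$\|N\|_F\le K^{O(1)}\gamma^{1/9}\sqrt{\phi m}.\tag{22}$$

Let $h_s=\chi_sz^*r^\top$. No entry of $h$ changes sign over time. With entrywise absolute values, put
$$\varpi=|U_0-\hat U_0|+\eta|z^*r^\top|+\int_0^t\Big(|ze^\top-h|+|\hat z\hat e^\top-h|+|B|+|\hat B|\Big).$$
Fix a position in $\Sigma$ with $\varpi<|U_0|$, and drop it from the notation. We claim that $|N|\le3\varpi$ there.

Let $\iota_s=\int_0^sAh$ and $\varpi'=\varpi-\eta\max|h|$. By (3), $|U_s-(U_0-\iota_s)|\le\varpi'$. There are three cases.

- If $U_0<0$, then by induction $A=0$ throughout and $\iota=0$.
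- If $U_0>0$ and $h\le0$, then $A=1$ throughout and $\iota_s=\int_0^sh$.
- If $U_0>0$ and $h\ge0$, then $\iota$ grows only while $\iota<U_0+\varpi'$, and it skips a step only when $\iota\ge U_0-\varpi'$. So $\iota_s$ is within $\varpi$ of $\min(U_0,\int_0^sh)$.

The same reasoning applies to $\hat\iota_s=\int_0^s\hat Ah$, with the same $U_0$ and $h$. Hence $|\iota-\hat\iota|\le2\varpi$. Since $\int|\hat z\hat e^\top-h|\le\varpi$, the claim follows.

Next we show that
$$\|\varpi_\Sigma\|_F\le K^{O(1)}\delta\sqrt{\phi m}.\tag{23}$$
Note that $\sqrt{|\Sigma|/S}\le\sqrt{7\phi m}$ and $1\le\Lambda\le\delta\sqrt{\phi m}$. This handles the first two terms of $\varpi$. It also handles phase 1 of the two $h$-terms, by (17), and the parts $P,R$ of both cross-talk terms, by Lemma 9. The explicit part of $B$, and likewise of $\hat B$, contributes at most
$$\sqrt{7\phi S}\,\|E\|\int\|z\|_\infty\|e\|\lesssim\gamma\sqrt{\phi m}.$$
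In phase 2 we have $ze^\top-h=z(e-\chi r)^\top+\chi\xi r^\top$, so by (18)
$$\|(ze^\top-h)_\Sigma\|_F\lesssim\sqrt\phi\,\|e-\chi r\|+\sqrt{\phi m}\,\|\xi\|.$$
By Lemma 5(iii) this integrates to $\tilde O(\delta\sqrt{\phi m})$. The same bound holds for the second run, since $\|r-\hat r\|\lesssim\delta\sqrt m$. This proves (23).

Take $\vartheta=\delta^{2/3}/\sqrt S$. By (Q3) and (23), the number of positions in $\Sigma$ with $\varpi\ge|U_0|$ is at most
$$7\vartheta Sm+\|\varpi_\Sigma\|_F^2/\vartheta^2\le K^{O(1)}\delta^{2/3}\phi Sm.$$
Using $|N|\le\alpha$ at these positions and $|N|\le3\varpi$ at the others gives (22).

Finally, (18) and (22) give
$$\|(\tilde A\circ N)^\top\hat z\|\le\|\hat z\|_\infty\sqrt{7\phi S}\,\|N\|_F\le K^{O(1)}\gamma^{1/9}\sqrt{m/S}\le\Lambda.$$
Split $\hat e$ as in Lemma 5(iii). Use (18) and (22) for the part with bounded entries, and (21) for the remainder. This gives
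$$\|(\tilde A\circ N)\hat e\|\lesssim\sqrt{\phi m}\,\|N\|_F+K^5\delta m/\sqrt S\le\Lambda\sqrt m.\qquad∎$$

**Proof of Lemma 6.** We apply Lemma 8 on $[0,t)$ with $\Theta=\Lambda$ and
$$D=U-\hat U-N-NE\Pi,\qquad M=A\circ ze^\top-\hat A\circ\hat z\hat e^\top-Y.$$
Note that $D^1=p-\hat p$ and $F-\hat F=\tilde A\circ D+\mathcal E$. Let $V=A\circ D$, except that in phase 2 we set $V^1=\sigma(p)-\sigma(\hat p)$.

*(C1).* By (3),
$$\Psi=-(Y-Y_\Sigma)(I+E)-Y_\Sigma E(I-\Pi)-(\hat A\circ\hat z\hat e^\top)(E-\hat E).$$
The Frobenius norm of the third term integrates to $\tilde O(\Lambda\sqrt{m/n})$. That of the second integrates to at most $\sqrt{7\phi m}\,\|E\|_\infty\,\alpha\sqrt{|\Sigma|}\lesssim K^5\gamma$.

The matrix $Y-Y_\Sigma$ is supported on $\mathcal X^*$ and the exceptional columns. By (17), $\mathcal X^*$ contributes at most $\alpha\sqrt{|\mathcal X^*|}\lesssim\Lambda$. The set $J$ of exceptional columns has $\hat a_J(t)\le4K\Lambda$. By Cauchy–Schwarz, its contribution is at most $4K\Lambda$ times $O(\sqrt{ST_1})$ in phase 1. In phase 2 it is at most $4K\Lambda$ times $\tilde o(1)$, by (20) and $\|\hat z\|_\infty\le3/\sqrt S$. Both are $\tilde o(\Lambda)$.

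*(C2).* Apart from the first column in phase 2, $M=A\circ(ze^\top-\hat z\hat e^\top)$, and there is equality. In that column, convexity of $\sigma$ gives, entrywise,
$$A^1\circ D^1\ge V^1\ge\hat A^1\circ D^1.$$
The vectors $ze_1$ and $\hat z\hat e_1$ are positive by (16), so the required inequality follows.

*(C3).* Here
$$c=-V^\top d+(\tilde A\circ D-V)^\top\hat z+\mathcal E^\top\hat z-(y-\hat y).$$
The last two terms are $\tilde O(\zeta\Lambda)$ by Lemma 10. In phase 1 take $\beta=O(\zeta)$. In phase 2, $\|d\|\le2/K$ and the first column of $\tilde A\circ D-V$ vanishes. By (20) we may take $\beta=3/K$.

*(C4).* We have $Fe-\hat F\hat e=F\Delta+(\tilde A\circ D+\mathcal E)\hat e$. Apply Lemmas 4(b) and 10.

*(C5).* Phase 1 contributes $\tilde O(\gamma^2)$. In phase 2, $\lambda\le2\chi+\|\hat e-\chi\hat r\|/\sqrt m$, and Lemma 5(iii) applies.

Since $\Lambda\sqrt{S/m}=\gamma^{1/10}$, Lemma 8 gives the claimed bounds on $z_t-\hat z_t$. It also gives
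$$|a_J(t)-\hat a_J(t)|\le2\Big(\int\|\Delta\|^2\Big)^{1/2}+\|E-\hat E\|\Big(\int\|\hat e\|^2\Big)^{1/2}\lesssim\Lambda.$$

For the last clause, let $t\le T_1$. In that case Appendices D and E use only quasirandomness, flatness and Lemma 5(i), all of which are invariant under renumbering the data. The labels enter only through $\|y-\hat y\|\le4\sqrt S$ in (C3). So the same proof works with the weight $\zeta\equiv\sqrt S$, for which still $\int\zeta^2\lesssim\gamma^2$. ∎

## F The trap is permanent

We prove Lemma 7. We show by induction that for all $s\ge T$,
$$\|U_s-U_T\|_F\le L,\qquad\|z_s-z_T\|\le L/\sqrt m,\qquad\|\bar e_s\|\le\|\bar e_T\|+1.\tag{24}$$
Assume this for $T\le s<t$. One step changes $U$ by less than 1 and $z$ by $\tilde O(S^{-3/2})$. By flatness and Lemma 5, the following therefore hold on $[T_1,t]$:

- $z_\nu\in[2/\sqrt S,3/\sqrt S]$ for all $\nu$, and $\|p\|_\infty\le3L$;
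- $\|U^j-U_0^j\|\le\tilde o(\sqrt S)$ for $j\ge2$;
- $F$ and $F\Pi$ are stiff, by Lemma 4(a).

Also $\|\bar e\|\lesssim\sqrt m$ on $[T_1,t)$, so (15) and (16) remain valid there.

**The first point is switched off.** A positive $p_\nu$ drops by at least $\eta$ per step. A non-positive one rises by at most $3\eta S^{-1/2}\|E\|\|\bar e\|\le\eta$. Since $\|p_{T_1}\|_\infty\le L+2$, for $s\ge T/2$ we get
$$\max_\nu(p_s)_\nu\le\eta,\qquad\|\sigma(p_s)\|\le\eta\|\bar e_{s-\eta}\|.\tag{25}$$
Let $q_\nu=z_\nu A_{\nu1}e_1\in[0,\tilde O(1)]$, and let $T/2\le s_1<s_2\le t$. Sum (15) from $s_1$ up to the last time in $[s_1,s_2)$ at which $p_\nu>0$, if there is one. This gives
$$\int_{s_1}^{s_2}q_\nu\le\tilde O(\eta)+3S^{-1/2}\|E\|\int_{s_1}^{s_2}\|\bar e\|.\tag{26}$$

**The other errors contract.** Let $\tilde A$ be the secant matrix of $U,U_+$, and put
$$h_j=\sum_\nu\tilde A_{\nu j}A_{\nu j}z_\nu(z_+)_\nu.$$
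For $j\ge2$, (Q4) and (4) show that at least $S/3$ neurons are active at both times. Hence $1\le h_j\le9$. On the coordinates $j\ge2$,
$$\bar e_+=\big(I-\eta_z(F\Pi)^\top F\Pi-\eta\operatorname{diag}(h)\big)\bar e+\epsilon,$$
where
$$\|\epsilon\|\le\eta_ze_1\|F\|\|\sigma(p)\|+9\eta\|E\|\|\bar e\|+3\eta S^{-1/2}\|E\|\sum_\nu q_\nu.$$
The matrix in parentheses is symmetric and has norm at most $1-\eta$ on these coordinates. By (25) and (26), the sum of $\|\epsilon\|$ over $[s_1,s_2)$ is at most $o(1)\big(1+\int_{s_1}^{s_2}\|\bar e\|\big)$. Therefore
$$\|\bar e_{s_2}\|+\frac12\int_{s_1}^{s_2}\|\bar e\|\le\|\bar e_{s_1}\|+1.\tag{27}$$

In particular, $\|\bar e_s\|\ge\|\bar e_{s_2}\|-1$ on $[s_1,s_2]$. So if $s_2-s_1\ge4$, then (27) gives $\|\bar e_{s_2}\|\le\frac13\|\bar e_{s_1}\|+1$. Iterating over $[T/2,T]$ yields $\|\bar e_T\|\le2$.

Now apply (27) on $[T,t]$. It gives the last bound in (24), and $\int_T^t\|\bar e\|\le6$. By (3) and (26), $\|U_t-U_T\|_F\le O(1)$. Finally,
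$$(F_t\Pi)^\top(z_t-z_T)=\bar e_t-\bar e_T-\big((F_t-F_T)\Pi\big)^\top z_T$$
has norm $O(1)$, so stiffness gives $\|z_t-z_T\|\le O(1/\sqrt m)$. This closes the induction.

**The limit.** The integrals $\int_T^\infty\|\bar e\|$ and $\int_T^\infty q_\nu$ are finite. Hence $W$ converges and $\bar e\to0$, and then $\sigma(p)\to0$ by (25). Since $F\Pi$ is stiff and $(F\Pi)^\top z\to\Pi y$, the vector $z$ converges as well. By (24) and flatness at time $T$, all its limiting entries are $(1+o(1))\sqrt{2\pi/S}$.

The limit has $f=(0,y_2,\dots,y_m)^\top$ and loss $y_1^2/2$. All nearby networks have positive output weights, so they have $f_1\ge0$ and loss at least $y_1^2/2$. Thus the limit is a local minimum.

On the other hand, the data are linearly independent by (Q2), so $X^\top w=y$ for some $w$. The two neurons $w$ and $-w$, with output weights $1$ and $-1$, achieve zero loss. ∎
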